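\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{theorem*}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\dist}{\mathrm{dist}}

\title{The Complexity of Self-Fulfilling Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A published prediction rule can change what happens to people, and also which people show up. Fixed point theorems say that some rule is nevertheless correct on the population it creates, but that rule is a table with one entry per person. We determine when there is a simple one. If features and outcomes respond continuously to the entire published rule, there is always a small randomized predictor that is multicalibrated on its own induced distribution. For deterministic predictors this is false. Even with fixed outcomes, a Lipschitz response and linear tests, all valid predictors can have exponential size. The gap is governed by a number $\kappa$ that measures how far the feature distribution can move: the necessary size is about $\log\kappa$ with randomization and about $\kappa$ without it. In both cases, exhaustive search finds a valid predictor in an essentially optimal number of deployments.
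\end{abstract}

\section{Introduction}

When an institution publishes a scoring rule, people react to the rule as a whole. Applicants decide whether to apply, students compete for the same tutors, and those who are scored unfairly complain. Both the people who appear in the data and their outcomes then depend on the forecasts issued to everyone.

Morgenstern \cite{morgenstern} doubted that public forecasts could survive such reactions. Grunberg and Modigliani \cite{gm} and Simon \cite{simon} answered that a continuous reaction has a fixed point, so a correct forecast exists. For individual predictions this answer is incomplete. If people are described by $d$ bits, the fixed point is a list of $2^d$ numbers, which nobody could publish.

Supervised learning has the same difficulty with the Bayes predictor, and the founding theorem of multicalibration resolves it. However complicated the distribution, some deterministic predictor assembled from $O(1/\eps^2)$ tests passes \emph{all} tests in a given class up to error $\eps$ \cite{ttv,hkrr,oi}. This statement, known as the regularity lemma, is the reason a bounded forecaster can be valid in an unbounded world. We ask whether it survives feedback:

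\begin{center}
\emph{If a population responds to the whole prediction rule, must there be\\ a simple rule that is valid on the population it creates?}
\end{center}

Perdomo \cite{perdomo25} gave a positive, algorithmic answer when the feature distribution is fixed and each outcome depends only on that person's own forecast. He asked what happens when features also respond, or when the world has a state. We give nearly matching upper and lower bounds for a single published rule in the general model. The answer depends sharply on whether the rule may flip coins.

\subsection{Overview of Technical Results}

A predictor $f$ maps features $x\in\cX\subseteq\{\pm1\}^d$ to a distribution over forecasts $p\in[0,1]$. Publishing it induces a distribution $\cD(f)$ over triples $(x,p,y)$. We let $x$ and $y$ depend on all of $f$, including its probabilities. The validity criterion is that of \cite{perdomo25}.

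\begin{definition}\label{def:valid}
Let $\cC$ be a class of tests $c:\cX\times[0,1]\to[-1,1]$. A predictor $f$ is $\eps$-performatively multicalibrated, or \emph{$\eps$-valid}, if
\[
\err_c(f):=\E_{(x,p,y)\sim\cD(f)}\,[c(x,p)(y-p)]
\]
satisfies $|\err_c(f)|\le\eps$ for all $c\in\cC$.
\end{definition}

Our bounds depend on the distribution map through its \emph{mobility},
\[
\kappa=\sum_{x\in\cX}w(x),\qquad\text{where } w(x)=\sup_f\ \Pr\nolimits_{\cD(f)}[x].
\]
The mobility is $1$ exactly when the feature distribution is fixed, and it never exceeds $2^d$. In information theory, $\log\kappa$ is called the maximal leakage from $f$ to $x$ \cite{leakage}.

Our first result is a regularity lemma for performative prediction.

\begin{theorem*}[Informal]
Let $\cC$ consist of $N$ tests that are $L$-Lipschitz in $p$. For every continuous distribution map there is an $\eps$-valid randomized predictor built from a weighted sum of
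\[
O\big(\eps^{-2}\log(\kappa L/\eps)\log^2N\big)
\]
tests. There is also a deterministic one that uses, in addition, a hash function and a table with $\widetilde O(\kappa/\eps^3)$ entries.
\end{theorem*}

Since $\log\kappa\le d$, the first predictor has polynomial size even against exponentially many efficiently computable tests. The bounds do not involve any modulus of continuity. The usual method of taking an exact solution and subsampling it cannot give this, because the population may amplify the sampling error by an arbitrary factor. We construct a fixed point problem all of whose solutions are already sparse.

If the feature distribution is fixed, the deterministic predictor is small as well, however strongly people's outcomes interact. Our second result shows that the table is otherwise unavoidable.

\begin{theorem*}[Informal]
Let the tests be $x_1,\dots,x_d$ and $2p-1$. There is an $O(d)$-Lipschitz distribution map, in which $y$ is a fixed function of $x$, such that every deterministic $0.01$-valid predictor needs $2^{\Omega(d)}$ bits to describe.
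\end{theorem*}

In this world a perfect forecast exists, as Simon's argument promises. No deterministic forecaster of polynomial size can state even a roughly valid one.

Finally, we determine how many deployments it takes to find a valid predictor. For Lipschitz maps of mobility at most $K$, with $K$ large and $\eps$ small, the worst-case bounds are as follows.

\begin{center}
\begin{tabular}{lcc}
\toprule
 & Bits to describe & Deployments to find\\
\midrule
Randomized & $\widetilde\Theta(\eps^{-2}\log K)$ & $\exp\big(\widetilde\Theta(\eps^{-2}\log K)\big)$\\
Deterministic, constant $\eps$ & $\widetilde\Theta(K)$ & $\exp\big(\widetilde\Theta(K)\big)$\\
\bottomrule
\end{tabular}
\end{center}

The tildes hide polylogarithmic factors in $N$, $1/\eps$ and the Lipschitz constants. For deterministic predictors they also hide $d\cdot\mathrm{polylog}(K)$. On our hard instances, all of these factors are polylogarithmic in the quantity under the $\widetilde\Theta$. The last entry is doubly exponential in the number of tests. In the model of \cite{perdomo25}, the dependence on the number of tests is logarithmic.

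\subsection{Related Work}

\paragraph{Performative Prediction.}
The framework is due to Perdomo et al.\ \cite{pzmh}, and its stateful version to Brown, Hod and Kalemaj \cite{bhk}. Besides \cite{perdomo25}, the closest work is by Farina and Perdomo \cite{fp1,fp2}, who efficiently find stable \emph{mixtures} of models for arbitrary distribution maps. In their setting a model is drawn, the population responds to that model, and the guarantee is an average over the draw. It need not hold for any model that is actually deployed. We require one rule to be valid on the population that this same rule induces. Anagnostides et al.\ \cite{acpsy} prove PPAD-hardness and exponential query lower bounds for finding a single stable model in a parametric class. There a small solution exists and is hard to find. Our main question is whether a small solution exists.

\paragraph{Multicalibration \& Outcome Indistinguishability.}
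The proofs in \cite{ttv,hkrr,oi} decrease a potential defined by a fixed distribution, and we have no such potential. We rely instead on defensive forecasting \cite{vts,kf}. Noarov and Roth \cite{nr} show that deterministic predictors attain the optimal sample complexity for multicalibration and outcome indistinguishability in supervised learning. Our deterministic construction borrows the idea of treating heavy points separately and fixing the coins of light ones, which appears there and in \cite{lmz}.

\paragraph{Sparse Equilibria and Fixed Points.}
Lipton, Markakis and Mehta \cite{lmm} obtain sparse equilibria by sampling, using the linearity of payoffs. Lemma~\ref{lem:sparse} is an analogue for an opponent who responds by an arbitrary continuous function. Exponential perturbations are a standard way to limit near-ties on a given input \cite{kv,mpx}; we need one perturbation that works on all inputs. Our deployment lower bounds follow the hidden-path method of \cite{hpv,babichenko,rubinstein}. The additional difficulty is to make the displacement visible to very few tests.

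\section{Preliminaries}\label{sec:prelim}

\paragraph{The Distribution Map.}
Each $f(x)$ is finitely supported, with mean $\bar f(x)$. Deterministic predictors are identified with points of $[0,1]^\cX$. A distribution map assigns to $f$ a law $\cD(f)$ on $\cX\times[0,1]\times\{0,1\}$ under which $p\sim f(x)$ given $x$. An outcome $y\in[0,1]$ can be replaced by a Bernoulli variable of mean $y$ without changing any error.

The map is \emph{continuous in probabilities} if, for each finite $P\subset[0,1]$, it is continuous on the set $\Delta(P)^\cX$ of predictors supported on $P$. Every map in the model of \cite{perdomo25} is linear on this set, so it qualifies even if outcomes jump with $p$. The map is \emph{continuous in values} if the law of $(x,y)$ is continuous on $[0,1]^\cX$. Some such assumption is needed: if there are no features and $y=1\{\bar f\le1/2\}$, every predictor fails the test $c=1$.

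The map is \emph{$\Lambda$-Lipschitz}, for $\Lambda\ge1$, if
\[
W_1(\cD(f),\cD(f'))\le\Lambda\,\dist(f,f'),\qquad \dist(f,f'):=\max_xW_1(f(x),f'(x)).
\]
Here $W_1$ is the Wasserstein distance, and triples carry the metric $1\{(x,y)\ne(x',y')\}+|p-p'|$. Lipschitz maps are continuous in both senses.

In our lower bounds, the law of $(x,y)$ depends only on $\bar f$, and $p\sim f(x)$ is drawn afterwards. If that law is $\Lambda_0$-Lipschitz from the sup norm to total variation, coupling first $(x,y)$ and then $p$ shows that $\cD$ is $(2\Lambda_0+1)$-Lipschitz. We also use that a distribution proportional to $e^{F}$ moves by at most $2\|F-F'\|_\infty$ in total variation when $F$ is replaced by $F'$.

\paragraph{Tests.}
The class $\cC$ has $N\ge2$ tests, each $L$-Lipschitz in $p$, where $L\ge1$. At the cost of doubling $N$, it is closed under negation. We take $\eps\le1/2$ and write $\clip$ for truncation to $[0,1]$.

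\paragraph{Descriptions and Deployments.}
An \emph{encoding} is any map from bit strings to predictors. It may depend on $\cX$, $\cC$ and the numerical parameters, but not otherwise on $\cD$. A learner adaptively deploys predictors and finally outputs one. In upper bounds, deploying $f$ yields samples from $\cD(f)$. In lower bounds, it reveals $\cD(f)$ exactly.

\section{Structural Results}\label{sec:exist}

\paragraph{Technical Overview.}
An auditor chooses a distribution $\lambda$ over tests. The forecaster replies with a predictor whose $\lambda$-average error is small on any data, and the population responds. Brouwer's theorem gives a $\lambda$ that is supported on the tests of largest resulting error, so all errors are small. This $\lambda$ is sparse if few tests are tied for the largest error. We arrange for that by giving each test a small bonus in advance.

\begin{lemma}[Few ties]\label{lem:ties}
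Let $\nu$ be a distribution on a finite set $Z$, let $a_1,\dots,a_N:Z\to[-1,1]$, and let $B\ge2$ and $\alpha\in(0,1]$. There is $\xi\in[0,\alpha]^N$ such that, for every distribution $Q\le B\nu$, the maximum of $\E_Qa_i+\xi_i$ is attained by $O(\alpha^{-2}\log B\log^2N)$ indices $i$.
\end{lemma}

The bonuses are random. The idea is that if $Q$ produced many ties, a small sample from $Q$ would reveal more about $\xi$ than the constraint $Q\le B\nu$ permits.

\begin{proof}
Let $\psi(b)=(4e^{2b}-e^{3b})/500$ and let $G$ be exponential with mean $1$. We first show that
\begin{equation}\label{eq:psi}
\E\,e^{\psi(s+G)}\le1\quad\text{for all }s\in\R.
\end{equation}
Substituting $u=e^{s+G}$ gives
\[
\E\,e^{\psi(s+G)}-1=e^s\int_{e^s}^\infty\big(e^{u^2(4-u)/500}-1\big)\frac{du}{u^2}.
\]
The integrand is negative for $u>4$, which settles the case $e^s\ge4$. On $(0,4)$ it is positive and at most $2(4-u)/500$, so this range contributes at most $0.032$. For $u\ge10$ it is at most $-1/(2u^2)$, so that range contributes at most $-0.05$. This proves \eqref{eq:psi}.

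Put $\beta=\ln(4N)/\alpha$ and $r=\lceil9\beta^2\rceil$, and draw independent copies $G_1,\dots,G_N$ of $G$. For $\mathbf z\in Z^r$, let $\hat a_i(\mathbf z)$ be the average of $a_i$ over the entries of $\mathbf z$. For each integer $t\in[-\beta,2\beta+1]$, define
\[
\Psi_t(\mathbf z)=\sum_{i=1}^N\psi\big(\beta\hat a_i(\mathbf z)+G_i-t\big).
\]
By \eqref{eq:psi} and independence, $\E_Ge^{\Psi_t(\mathbf z)}\le1$ for each $t$ and $\mathbf z$. By Markov's inequality, with probability at least $1/2$,
\begin{equation}\label{eq:moment}
\sum_t\E_{\mathbf z\sim\nu^r}\,e^{\Psi_t(\mathbf z)}\le6\beta+4.
\end{equation}
With probability at least $3/4$, every $G_i$ is at most $\ln(4N)$. Fix an outcome with both properties and set $\xi_i=G_i/\beta\in[0,\alpha]$.

Now take any $Q\le B\nu$, and suppose it has $k$ maximizers. Let $t=\lceil\max_i(\beta\E_Qa_i+G_i)\rceil$, which lies in the range above, and let $b_i=\beta\E_Qa_i+G_i-t$. All $b_i$ are nonpositive, and the maximizers have $b_i>-1$. Under $\mathbf z\sim Q^r$, the noise $\eta_i=\beta(\hat a_i(\mathbf z)-\E_Qa_i)$ satisfies $\E e^{2\eta_i}\ge1$ by Jensen's inequality. It satisfies $\E e^{3\eta_i}\le e^{9\beta^2/(2r)}<2$ by Hoeffding's lemma. Hence
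\[
\E\,\psi(b_i+\eta_i)\ge\frac{4e^{2b_i}-2e^{3b_i}}{500}\ge\frac{e^{2b_i}}{250}.
\]
This is positive for every $i$ and at least $1/2000$ for the maximizers. Using Jensen's inequality, $Q^r\le B^r\nu^r$ and \eqref{eq:moment},
\[
\frac{k}{2000}\le\E_{Q^r}\Psi_t\le\ln\E_{Q^r}e^{\Psi_t}\le r\ln B+\ln(6\beta+4).\qedhere
\]
\end{proof}

For the remaining upper bounds, set $\alpha=\eps/10$, $m=\lceil L/\alpha\rceil$ and $P=\{0,1/m,\dots,1\}$. Let
\[
k=O\big(\eps^{-2}\log(\kappa L/\eps)\log^2N\big)
\]
be the smaller of $N$ and the bound of Lemma~\ref{lem:ties} for $B=2(m+1)\kappa$. A vector is \emph{$k$-sparse} if it has at most $k$ nonzero entries. For $\lambda\in\R^\cC$, write $S_\lambda(x,p)=\sum_c\lambda_c\,c(x,p)$.

The next lemma has an auxiliary variable $\theta$, which will hold a table or the state of the world. Its proof does not use closure under negation.

\begin{lemma}[Sparse equilibrium]\label{lem:sparse}
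Let $\Theta$ be a nonempty compact convex subset of a Euclidean space, and let $T:\Delta(\cC)\times\Theta\to\Theta$ be continuous. Let $D_{\lambda,\theta}$ be a weakly continuous family of laws of $(x,p,y)$, each giving every $x$ probability at most $w(x)$. Then there is a pair $(\lambda,\theta)$ such that $\lambda$ is $k$-sparse, $T(\lambda,\theta)=\theta$, and under $D_{\lambda,\theta}$,
\[
\max_{c\in\cC}\E[c(x,p)(y-p)]\le\E[S_\lambda(x,p)(y-p)]+5\alpha.
\]
\end{lemma}

\begin{proof}
Let $Z=\cX\times P\times\{0,1\}$, $\nu(x,p,y)=w(x)/B$ and $a_c(x,p,y)=c(x,p)(y-p)$. Take $\xi$ from Lemma~\ref{lem:ties}. Obtain $Q_{\lambda,\theta}$ from $D_{\lambda,\theta}$ by rounding $p$ randomly, without bias, to an adjacent point of $P$. Then $Q_{\lambda,\theta}\le B\nu$. The numbers $e_c=\E_{Q_{\lambda,\theta}}a_c$ are continuous in $(\lambda,\theta)$, and they differ from the unrounded errors by at most $(L+1)/m\le2\alpha$.

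Let $\Pi$ be Euclidean projection onto $\Delta(\cC)$. By Brouwer's theorem, the map
\[
(\lambda,\theta)\mapsto\big(\Pi(\lambda+e+\xi),\,T(\lambda,\theta)\big)
\]
has a fixed point. There, $\langle e+\xi,\lambda'-\lambda\rangle\le0$ for all $\lambda'\in\Delta(\cC)$, so $\lambda$ is supported on the maximizers of $e_c+\xi_c$. It is therefore $k$-sparse, and $\max_ce_c\le\langle\lambda,e\rangle+\alpha$. Undoing the rounding costs $2\alpha$ on each side.
\end{proof}

We now specify the forecaster. For a level $u\in[0,\alpha]$, let $\pi_\lambda(x,u)$ be the smallest $p\in P$ with $S_\lambda(x,p)\le u$, or $1$ if there is none. Equivalently,
\begin{equation}\label{eq:pi}
\pi_\lambda(x,u)=\frac1m\sum_{j=0}^{m-1}1\{M_j(\lambda,x)>u\},\qquad M_j(\lambda,x)=\min_{0\le i\le j}S_\lambda(x,i/m).
\end{equation}
The forecast $p=\pi_\lambda(x,u)$ satisfies the defensive forecasting inequality
\begin{equation}\label{eq:defensive}
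S_\lambda(x,p)(y-p)\le\alpha\qquad\text{for all }y\in[0,1]\text{ and }\lambda\in\Delta(\cC).
\end{equation}
Indeed, if $S_\lambda(x,p)\ge0$, then either $p=1$ and the product is nonpositive, or $S_\lambda(x,p)\le u\le\alpha$. If $S_\lambda(x,p)<0$, then either $p=0$ and the product is nonpositive, or $S_\lambda$ is positive at the previous grid point. In the latter case $|S_\lambda(x,p)|\le L/m\le\alpha$.

Let $f_\lambda$ be the predictor that draws $u$ uniformly from $[0,\alpha]$, afresh for each individual, and reports $\pi_\lambda(x,u)$. When $\lambda$ is $k$-sparse, a forecast takes at most $km$ test evaluations.

\begin{theorem}[Performative regularity lemma]\label{thm:rand}
If $\cD$ is continuous in probabilities, then $f_\lambda$ is $\eps$-valid for some $k$-sparse $\lambda\in\Delta(\cC)$.
\end{theorem}

\begin{proof}
By \eqref{eq:pi}, for $j<m$ the forecast exceeds $j/m$ with probability $\clip(M_j(\lambda,x)/\alpha)$. So $f_\lambda\in\Delta(P)^\cX$ is continuous in $\lambda$, and so is $\cD(f_\lambda)$. Apply Lemma~\ref{lem:sparse} with $\Theta$ a point. By \eqref{eq:defensive}, $\err_c(f_\lambda)\le6\alpha$ for all $c$. Closure under negation bounds the absolute values.
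\end{proof}

To remove the coins, we assign the level $u$ by hashing $x$. The forecast $\pi_\lambda(x,u)$ jumps as $\lambda$ varies, so we must interpolate, and people in the middle of a jump violate \eqref{eq:defensive}. The hash makes such people rare among those with small $w(x)$. Everyone else is listed in a table.

\begin{theorem}\label{thm:det}
If $\cD$ is continuous in values, there is a deterministic $\eps$-valid predictor specified by a $k$-sparse $\lambda\in\Delta(\cC)$, a function from a $q$-wise independent hash family, and a table of forecasts for $O(\kappa q/\eps)$ points. Here $q=O(k\log(N\kappa L/\eps))$.
\end{theorem}

The proof is in Appendix~\ref{app:det}.

\paragraph{Example Instantiations.}
Other choices of forecaster in Lemma~\ref{lem:sparse} give further results.

\begin{corollary}\label{cor:examples}
In a) and b), let $\cD$ be continuous in values.
\begin{enumerate}
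\item[a)] \emph{Multiaccuracy.} If the tests do not depend on $p$, then the deterministic predictor $\clip(S_\lambda(x)/\alpha)$ is $\eps$-valid for some $k$-sparse $\lambda$.
\item[b)] \emph{Stability.} For any class $\cH$ of $N$ functions $\cX\to[0,1]$, some convex combination $f$ of at most $k$ of them (with $L=1$) satisfies
\[
\E_{\cD(f)}(y-f(x))^2\le\min_{h\in\cH}\E_{\cD(f)}(y-h(x))^2+\eps.
\]
\item[c)] \emph{Stateful worlds.} Suppose the data $\cD(f,s)$ and the next state $T(f,s)$ depend on a state $s$ in a compact convex set of any finite dimension. Suppose both are jointly continuous in $s$ and in the probabilities (respectively, values) of $f$. Define $w$ by a supremum over $(f,s)$. Then there are a predictor $f$ as in Theorem~\ref{thm:rand} (respectively, Theorem~\ref{thm:det}) and a state $s=T(f,s)$ such that $f$ is $\eps$-valid on $\cD(f,s)$.
\end{enumerate}
\end{corollary}

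\begin{proof}
For a), the predictor is continuous in $\lambda$ and satisfies \eqref{eq:defensive}. For b), use the tests $h(x)-p$ and the predictor $f=\sum_h\lambda_hh$. Then $S_\lambda(x,f(x))=0$, so Lemma~\ref{lem:sparse} gives $\E[(h-f)(y-f)]\le5\alpha$ for all $h$. Now use $(y-f)^2\le(y-h)^2+2(h-f)(y-f)$. For c), include $s$ in the auxiliary variable $\theta$ in the proofs of the two theorems.
\end{proof}

\section{Incompressibility of Deterministic Calibrated Predictions}\label{sec:hard}

Corollary~\ref{cor:examples} shows that multiaccuracy and stability need neither coins nor a table. We now add one calibration test and show that a table as large as the whole domain becomes necessary.

Let $\rho=10^{-4}$. For every $K\ge2$ there is a set $\cX_K\subseteq\{\pm1\}^d$ of $K$ points, with $d=O(\log K)$, such that
\begin{equation}\label{eq:code}
|\langle x,x'\rangle|\le\rho d\qquad\text{for distinct }x,x'\in\cX_K.
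\end{equation}
Random points work, by Hoeffding's inequality and a union bound. For any $x^*$, the function $\langle x^*,x\rangle/d$ is an average of signed coordinates. A predictor that passes the coordinate tests therefore passes this test too.

\begin{theorem}\label{thm:appeals}
Let $\cX=\cX_K$, and let the tests be $x_1,\dots,x_d$ and $2p-1$. For every $h:\cX\to\{0,1\}$ there is an $O(\log K)$-Lipschitz map $\cD_h$ of mobility at most $K$, under which $y=h(x)$ always, such that every deterministic $0.01$-valid predictor satisfies
\[
|f(x)-h(x)|<1/4\qquad\text{for all }x\in\cX.
\]
Consequently, for every encoding there is an $h$ for which every such predictor needs at least $K=2^{\Omega(d)}$ bits.
\end{theorem}

\begin{proof}
The data come from an appeals process. Let $e(x)=|\bar f(x)-h(x)|$ and $\beta=8\ln(8K)$. The individuals stand in a fixed order, and each appeals independently with probability
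\[
a(x)=\exp\big(-\beta\max\{0,\tfrac14-e(x)\}\big).
\]
We observe the first person who appeals, or the first person in line if nobody does.

To see that the map is Lipschitz, take two predictors whose means differ by at most $\eta$, with appeal probabilities $a$ and $a'$. Couple the processes with shared uniform variables $U_x$. Condition on the identity of the first $x$ with $U_x\le\max\{a(x),a'(x)\}$. Both processes select it with probability $\min\{a(x),a'(x)\}/\max\{a(x),a'(x)\}\ge e^{-\beta\eta}$. If there is no such $x$, they also agree. The total variation distance is thus at most $\beta\eta$.

Let $f$ be deterministic and $\eps$-valid with $\eps=0.01$, and suppose some individual has $e(x)\ge1/4$. Let $x^*$ be the first one, and let $q$ be the probability of observing $x^*$. Since $x^*$ always appeals, every other observed individual precedes $x^*$ and has $e(x)<1/4$. The test $\langle x^*,x\rangle/d$ and \eqref{eq:code} give $q/4-\rho/4\le\eps$. Hence $q\le0.05$.

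Each individual with $e(x)\le1/8$ appeals with probability at most $1/(8K)$. So, with probability at least $7/8-q$, the observed individual has $e(x)\in(1/8,1/4)$. For binary $y$ we have the identity
\[
(2p-1)(y-p)=e(1-2e),\qquad e=|y-p|.
\]
The right side is at least $3/32$ on $[1/8,1/4]$, nonnegative on $[0,1/8]$, and at least $-1$ everywhere on $[0,1]$. The error on the test $2p-1$ is therefore at least
\[
\tfrac3{32}\big(\tfrac78-q\big)-q>0.02,
\]
a contradiction.

Thus rounding a valid predictor recovers $h$. There are $2^K$ choices of $h$ and fewer than $2^K$ strings of length below $K$.
\end{proof}

Counting circuits in the same way gives a size lower bound of $\Omega(K/\log K)$ for most $h$. On the same instances, Theorem~\ref{thm:rand} gives a valid randomized predictor with only $O(\log K)$ weights. Randomization was needed in \cite{perdomo25} to cope with discontinuous responses. Here the response is Lipschitz, and randomization still saves an exponential factor.

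\section{Algorithmic Results}\label{sec:alg}

For Lipschitz maps the real parameters can be rounded, which reduces learning to a finite search.

\begin{corollary}\label{cor:search}
There are encodings under which every $\Lambda$-Lipschitz map of mobility at most $K$ has an $(\eps/2)$-valid predictor of at most $b$ bits, where
\[
b=\begin{cases}
O\big(\eps^{-2}\log(KL/\eps)\log^2N\,\log(NL\Lambda/\eps)\big)&\text{for randomized predictors,}\\[2pt]
Kd\,\eps^{-3}\,\mathrm{polylog}(KNL\Lambda/\eps)&\text{for deterministic predictors.}
\end{cases}
\]
In each case a learner given $K$ and $\Lambda$ finds an $\eps$-valid predictor with probability $1-\delta$. It uses at most $2^{b+1}$ deployments and $O((b+\log(N/\delta))/\eps^2)$ samples from each.
\end{corollary}

\begin{proof}
The function $c(x,p)(y-p)$ is $2L$-Lipschitz on triples, so
\[
|\err_c(f)-\err_c(f')|\le2L\Lambda\,\dist(f,f').
\]
Apply Theorems~\ref{thm:rand} and~\ref{thm:det} with accuracy $\eps/4$. By \eqref{eq:pi}, $\dist(f_\lambda,f_{\lambda'})\le\|\lambda-\lambda'\|_1/\alpha$. Hence $O(\log(NL\Lambda/\eps))$ bits suffice for the name and weight of each test used.

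The deterministic predictor is $O(KL/\eps^3)$-Lipschitz in $\lambda$ by \eqref{eq:g} below, and $1$-Lipschitz in its table. Each weight and table entry takes $O(d+\log(KNL\Lambda/\eps))$ bits, as does each of the $q$ coefficients of the hash function.

The learner deploys every candidate and estimates all its errors to within $\eps/4$, by Hoeffding's inequality and a union bound. It returns the candidate with the smallest estimated maximum error.
\end{proof}

No learner does substantially better than this exhaustive search, even if its output may be arbitrarily large.

\begin{theorem}\label{thm:lower}
There are constants $K_0$ and $\eps_0>0$ such that the following hold for all integers $K\ge K_0$. The learner may be randomized and must succeed with probability $1/2$ on each map.
\begin{enumerate}
\item[a)] On $\cX_K$ there are $O(\log K)$ tests with $L=1$, and a family of $O(\log K)$-Lipschitz maps of mobility at most $K$, for which finding a deterministic $10^{-4}$-valid predictor takes $2^{\Omega(K)}$ deployments.
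\item[b)] For $\eps\le\eps_0$ there are $n=\Theta(\eps^{-2}\log K)$ and a family of $\mathrm{poly}(n)$-Lipschitz maps on $\{\pm1\}^{2n}$, of mobility at most $K$, for which finding any predictor that is $\eps$-valid for the coordinate tests takes $2^{\Omega(n)}$ deployments. Under every encoding, some map in the family requires $\Omega(n)$ bits to describe such a predictor.
\end{enumerate}
\end{theorem}

Both proofs use a vector field on a cube whose approximate zeros are hard to find (Appendix~\ref{app:field}). For a), the cube is the space of all deterministic predictors. The field agrees with one fixed function of the forecast in all but one coordinate, which lets few tests detect it. For b), we show that the directions in which a predictor can defend itself lie in a spherical cap. The location of this cap serves as the input to the field. The full proofs are in Appendices~\ref{app:a} and~\ref{app:b}.

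\section{Discussion and Future Work}

The two classical positions on public prediction each hold in part of the picture. Simple valid rules exist for every continuous response if the forecaster may randomize, or if the feature distribution stays fixed. Once people can select into the data, a forecaster who must always give the same score to the same features may have no valid rule of feasible size.

Several questions remain. Our deterministic bounds are tight in the mobility but not in $\eps$, and we do not know whether $\log^2N$ in Lemma~\ref{lem:ties} can be reduced to $\log N$. Our hard populations also react to the forecasts of exponentially many people. It would be useful to know which restrictions on the response allow the small predictors of Section~\ref{sec:exist} to be found in polynomial time.

\appendix

\section{A Vector Field with a Hidden Zero}\label{app:field}

Let $\varphi(p)$ be the distance from $p$ to $\{0,\frac12,1\}$, taken with a minus sign when $p\le\frac12$. It is $1$-Lipschitz, $|\varphi|\le\frac14$, and $p+\varphi(p)\in[0,1]$. Applied coordinatewise, it vanishes exactly on the grid $\Gamma=\{0,\frac12,1\}^n$. We cancel all but one of these zeros in adjacent pairs, in the spirit of discrete Morse theory \cite{forman}. Distances in this appendix are in the sup norm.

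\begin{lemma}\label{lem:field}
For all large $n$ there are a random map $v:[0,1]^n\to[-\frac14,\frac14]^n$ and a random point $z^*\in\Gamma$ with the following properties.
\begin{enumerate}
\item[(i)] The map $v$ is $9$-Lipschitz. For every $z$, we have $z+v(z)\in[0,1]^n$, and $v_i(z)=\varphi(z_i)$ for all but at most one $i$.
\item[(ii)] If $\|v(z)\|_\infty<1/16$, then $\|z-z^*\|_\infty<1/16$.
\item[(iii)] An algorithm that evaluates $v$ at most $2^{n/7}$ times outputs $z^*$ with probability at most $1/10$. Moreover, $z^*$ takes at least $2^{n/3}$ values.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The path.} Let $\ell=\lfloor n/2\rfloor-1$ and $M=2^{\lfloor\ell/3\rfloor}$. Let $u_0=0,u_1,\dots,u_M$ be a uniformly random list of distinct strings in $\{0,1\}^\ell$. For $j=0,\dots,M-1$, walk in $\{0,1\}^{2\ell+1}$ through
\[
(u_j,u_j,0)\to(u_j,u_{j+1},0)\to(u_j,u_{j+1},1)\to(u_{j+1},u_{j+1},1)\to(u_{j+1},u_{j+1},0),
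\]
correcting bits from left to right. The first block identifies $j$ when the last bit is $0$, and the second block does so when it is $1$. The walk is therefore a simple path.

A \emph{list query} asks whether a string is on the list and, if so, returns its predecessor and successor. One list query determines whether a given vertex is on the path, and its predecessor and successor there. After padding with zeros and halving, the path becomes $\tau_0=0,\tau_1,\dots,\tau_R$ in $\{0,\frac12\}^{n-1}$.

\emph{The matching.} Match each nonzero point of $\Gamma$ with the point obtained by switching its first nonzero coordinate between $\frac12$ and $1$. Consider the simple path
\[
(0,\tau_0),\ (\tfrac12,\tau_0),\ (1,\tau_0),\ (1,\tau_1),\ (\tfrac12,\tau_1),\ (\tfrac12,\tau_2),\ (1,\tau_2),\ \dots,
\]
which ends once it has visited both $(\frac12,\tau_R)$ and $(1,\tau_R)$. Its edges are alternately outside and inside the matching. Exchange them. In the new matching, the only unmatched point is the end $z^*$ of this path, which determines $u_M$. The parity of $j$ is that of the number of nonzero entries of $\tau_j$. So one list query determines the partner of any point of $\Gamma$.

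\emph{The field.} View matched edges as segments. Any two are at distance at least $1/2$. If $z$ is at distance at least $1/8$ from all of them, let $v_i(z)=\varphi(z_i)$ for all $i$. Otherwise, let $E$ be the nearby edge and let $i$ be its direction. Put $s=1$ if $E$ spans $[0,\frac12]$ in that direction, and $s=-1$ if it spans $[\frac12,1]$. Change only coordinate $i$, to
\[
v_i(z)=(1-b)\varphi(z_i)+b\,s/4,\qquad b=\clip\big(2-16\,\dist(z,E)\big).
\]
Property (i) holds because $b$ is $16$-Lipschitz and vanishes at distance $1/8$, $|s/4-\varphi|\le1/2$, and $z_i+s/4\in[0,1]$ near $E$.

For (ii), let $\|v(z)\|_\infty<1/16$. If no edge is nearby, then $z$ is within distance less than $1/16$ of a grid point, which must be $z^*$. Suppose instead that $E$ is nearby. By symmetry, take $s=1$. Every coordinate $j\ne i$ has $|\varphi(z_j)|<1/16$, so it is within $1/16$ of its value on $E$. If $z_i\le9/16$, then $b=1$ and $v_i(z)=1/4$. If $9/16<z_i<5/8$, then $\varphi(z_i)>1/16$ and so $v_i(z)>1/16$. Both cases are contradictions.

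\emph{Queries.} If $z$ is near an edge, any closest grid point is an endpoint of that edge. Thus one list query determines $v(z)$. Treat the algorithm's guess for $u_M$ as a final list query, so that there are at most $M$ queries. After query $i$, give the algorithm $u_i$ for free.

Call query $i$ \emph{lucky} if it lies in $\{u_i,\dots,u_M\}$. A correct guess is lucky, and the answer to an unlucky query is determined by $u_0,\dots,u_i$. Condition on the algorithm's coins, on $u_0,\dots,u_{i-1}$, and on no earlier luck. Each of $u_i,\dots,u_M$ is then uniform over the strings not yet revealed or queried. So some query is lucky with probability at most $M^2/(2^\ell-2M)\le1/10$. Finally, $u_M$ takes $2^\ell-1$ values.
\end{proof}

\section{Deferred Proofs}

\subsection{Proof of Theorem~\ref{thm:det}}\label{app:det}

Let $J$ be the least power of two with $J\ge16m\kappa/\alpha$. Divide $[0,\alpha]$ into consecutive closed intervals $I_1,\dots,I_J$ of equal length. Given $\sigma:\cX\to\{1,\dots,J\}$, let $g_\lambda(x)$ be the average of $\pi_\lambda(x,u)$ over $u\in I_{\sigma(x)}$. By \eqref{eq:pi},
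\begin{equation}\label{eq:g}
g_\lambda(x)=\frac1m\sum_{j=0}^{m-1}\clip\Big(\frac J\alpha M_j(\lambda,x)-\sigma(x)+1\Big),
\end{equation}
which is $(J/\alpha)$-Lipschitz in $\lambda$ for the $\ell_1$ norm. Call $x$ \emph{unsettled} for $\lambda$ if some $M_j(\lambda,x)$ lies in $I_{\sigma(x)}$. For any other $x$, the function $\pi_\lambda(x,\cdot)$ is constant on $I_{\sigma(x)}$, so $g_\lambda(x)$ satisfies \eqref{eq:defensive}.

\emph{Choosing the hash.} Let $\mathcal N$ be the set of $k$-sparse vectors in $[0,1]^\cC$ whose entries are multiples of $\alpha/(kJ)$. Let
\[
q=\lfloor\log_2|\mathcal N|\rfloor+1=O(k\log(N\kappa L/\eps)),\qquad H=\{x:w(x)>\alpha/(4q)\}.
\]
Then $|H|\le4q\kappa/\alpha$. Draw $\sigma$ with uniform, $q$-wise independent values. For instance, take $\log_2J$ bits of a random polynomial of degree less than $q$ over the field of size $\max\{2^d,J\}$. For $\lambda'\in\mathcal N$, define
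\[
Y_{\lambda'}=\sum_{x\notin H}w(x)\,1\{\text{some }M_j(\lambda',x)\text{ is within }\alpha/J\text{ of }I_{\sigma(x)}\}.
\]
A number is within $\alpha/J$ of at most four intervals, so each indicator has mean at most $4m/J\le\alpha/(4\kappa)$.

Expand $\E Y_{\lambda'}^q$ as a sum over $q$-tuples of points, chosen one at a time. At each step, new points contribute a factor of at most $\kappa\cdot\alpha/(4\kappa)$, by $q$-wise independence. Repeated points contribute at most $q\cdot\alpha/(4q)$. Hence $\E Y_{\lambda'}^q\le(\alpha/2)^q$, and $\Pr[Y_{\lambda'}>\alpha]\le2^{-q}<1/|\mathcal N|$.

Fix $\sigma$ such that $Y_{\lambda'}\le\alpha$ for all $\lambda'\in\mathcal N$. Every $k$-sparse $\lambda\in\Delta(\cC)$ is within $\alpha/J$ of some $\lambda'\in\mathcal N$ in $\ell_1$, and each $M_j$ is $1$-Lipschitz in that norm. So the unsettled points of $\lambda$ outside $H$ have total weight $w$ at most $\alpha$.

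\emph{The fixed point.} For $\theta\in[0,1]^H$, let $f_{\lambda,\theta}$ equal $\theta$ on $H$ and $g_\lambda$ elsewhere. For $x'\in H$, put
\[
T(\lambda,\theta)_{x'}=\theta_{x'}+\E_{\cD(f_{\lambda,\theta})}\big[1\{x=x'\}(y-\theta_{x'})\big].
\]
This is continuous. It lies in $[0,1]$ because it is an average of $\theta_{x'}$ and outcomes. Take $(\lambda,\theta)$ from Lemma~\ref{lem:sparse}, applied to the family $\cD(f_{\lambda,\theta})$.

In $\E[S_\lambda(x,p)(y-p)]$, the points of $H$ contribute zero, since $T(\lambda,\theta)=\theta$. The unsettled points outside $H$ have probability at most $\alpha$ and contribute at most $\alpha$. The remaining points contribute at most $\alpha$, by \eqref{eq:defensive}. All errors are therefore at most $7\alpha\le\eps$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}a}\label{app:a}

Apply Lemma~\ref{lem:field} with $n=K$, indexing the coordinates by $\cX_K$. The tests are $x_1,\dots,x_d$ and $\varphi(p)$. Given $f$, write $v=v(\bar f)$ and $\beta=32\ln(2K)$. Draw $x$ with probability $\mu(x)\propto e^{\beta|v_x|}$, and let $y$ be Bernoulli with mean $\bar f(x)+v_x$. By (i), this map is well defined and $O(\log K)$-Lipschitz. Its mobility is at most $|\cX_K|=K$.

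Let $f$ be deterministic and $\eps$-valid with $\eps=10^{-4}$. Choose $x^*$ such that $v_x=\varphi(f(x))$ for all $x\ne x^*$. The test $\langle x^*,x\rangle/d$ and \eqref{eq:code} give $\mu(x^*)|v_{x^*}|\le\eps+\rho/4$. Therefore
\[
\sum_x\mu(x)v_x^2=\err_\varphi(f)+\mu(x^*)v_{x^*}\big(v_{x^*}-\varphi(f(x^*))\big)\le\eps+\frac{\eps+\rho/4}2<\frac1{2048}.
\]
If $\|v\|_\infty\ge1/16$, the points with $|v_x|<1/32$ would have mass at most $Ke^{-\beta/32}=1/2$. The left side would then be at least $1/2048$. So $\|v\|_\infty<1/16$, and by (ii), rounding $f$ to the grid gives $z^*$. Each deployment can be simulated by one evaluation of the field, so (iii) completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}b}\label{app:b}

We use Kashin's theorem \cite{kashin}. There is a constant $\gamma>0$ such that, for every $n$, some $U\in\R^{2n\times n}$ with orthonormal columns satisfies $\|U\omega\|_1\ge\gamma\sqrt n\|\omega\|_2$ for all $\omega$. By duality, every $\zeta\in\R^n$ equals $U^\top\mu$ for some $\mu$ with $\|\mu\|_\infty\le\|\zeta\|_2/(\gamma\sqrt n)$. Set
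\[
C=128/\gamma^2+3,\qquad t=\sqrt{\ln(K/2)/(2C)},\qquad s=2Ct,\qquad n=\lfloor t^2/(128\eps^2)\rfloor.
\]
For suitable $K_0$ and $\eps_0$, we have $1\le t\le\gamma\sqrt n/8$ and Lemma~\ref{lem:field} applies. Let $\nu$ be uniform on $\cX=\{\pm1\}^{2n}$. For $\|\omega\|_2\le1$, define
\[
R_{f,\omega}(x,y)=\min\big\{t,\ \langle U\omega,x\rangle(y-\bar f(x))\big\},\qquad\Phi_f(\omega)=\frac1s\ln\E\,e^{sR_{f,\omega}(x,y)},
\]
where the expectation is over uniform $(x,y)$. Both functions are $\sqrt{2n}$-Lipschitz in $\omega$ and in $\bar f$, for the Euclidean and sup norms respectively.

\emph{Step 1: unit vectors with $\Phi_f(\omega)<t/2$ and $\Phi_f(\omega')<t/2$ satisfy $\langle\omega,\omega'\rangle>1/2$.}
Suppose $\langle\omega,\omega'\rangle\le1/2$. Then $\zeta=8t(\omega-\omega')/\|\omega-\omega'\|_2$ has $\langle\omega,\zeta\rangle\ge4t$ and $\langle\omega',\zeta\rangle\le-4t$. Write $\zeta=U^\top\mu$ with $\|\mu\|_\infty\le8t/(\gamma\sqrt n)\le1$, and let $Q$ be the product distribution on $\cX$ with mean $\mu$. Under $Q$, both $\langle U\omega,x\rangle$ and $\langle U\omega',x\rangle$ have variance at most $1$. By Chebyshev's inequality, the set
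\[
A=\{x:\langle U\omega,x\rangle\ge2t,\ \langle U\omega',x\rangle\le-2t\}
\]
has $Q(A)\ge1/2$. Cauchy--Schwarz gives $Q(A)^2\le\nu(A)\prod_i(1+\mu_i^2)$, so $\nu(A)\ge4e^{-Ct^2}$.

For $x\in A$, we have $R_{f,\omega}(x,1)=t$ if $\bar f(x)\le1/2$, and $R_{f,\omega'}(x,0)=t$ otherwise. One of the two functions thus equals $t$ with probability at least $e^{-Ct^2}$. The corresponding value of $\Phi_f$ is at least $t-Ct^2/s=t/2$.

\emph{Step 2: locating the cap.}
Let $\Omega$ be a $1/(8\sqrt{2n})$-net of the unit sphere with $\ln|\Omega|=O(n\log n)$, and let $\beta=4\ln(8|\Omega|)$. Let $u(f)$ be the average of $\omega'\in\Omega$ with weights proportional to $e^{-\beta\Phi_f(\omega')}$. For every unit vector $\omega$,
\begin{equation}\label{eq:cap}
\Phi_f(\omega)\le t/8\quad\Longrightarrow\quad\langle\omega,u(f)\rangle>1/4.
\end{equation}
Indeed, some net point then has $\Phi_f\le t/4$. So the net points with $\Phi_f\ge t/2$ have total weight at most $|\Omega|e^{-\beta t/4}\le1/8$. By Step 1, $\langle\omega,u(f)\rangle\ge\frac78\cdot\frac12-\frac18>\frac14$.

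\emph{Step 3: the distribution map.}
Take $v$ from Lemma~\ref{lem:field}. Put $z=4\sqrt n\,u(f)$, let $z^\circ$ be its coordinatewise clipping, and set
\[
V=z^\circ+v(z^\circ)-z,\qquad\omega=V/\max\{\|V\|_2,1/32\}.
\]
Under $\cD(f)$, draw $(x,y)$ with probability proportional to $e^{sR_{f,\omega}(x,y)}$. Each step from $\bar f$ to this law is $\mathrm{poly}(n)$-Lipschitz. For every $x$, some $y$ has $R_{f,\omega}(x,y)\ge0$, so $\E e^{sR_{f,\omega}}\ge1/2$ under the uniform law. The density relative to that law is therefore at most $2e^{st}=K$, which bounds the mobility.

\emph{Step 4: a valid predictor reveals $z^*$.}
Let $f$ be $\eps$-valid, and suppose $\|V\|_2\ge1/32$. Then $\omega$ is a unit vector and
\[
\langle\omega,z\rangle=\langle\omega,z^\circ+v(z^\circ)\rangle-\|V\|_2\le\sqrt n.
\]
Hence $\langle\omega,u(f)\rangle\le1/4$, and \eqref{eq:cap} gives $\Phi_f(\omega)>t/8$. The KL divergence of the law of $(x,y)$ from uniform equals $s(\E_{\cD(f)}R_{f,\omega}-\Phi_f(\omega))$ and is nonnegative. Therefore
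\[
\frac t8<\E_{\cD(f)}R_{f,\omega}\le\sum_{i=1}^{2n}(U\omega)_i\,\err_{x_i}(f)\le\sqrt{2n}\,\eps\le\frac t8,
\]
a contradiction. Thus $\|V\|_2<1/32$.

Since $z+V$ lies in the cube, $\|z-z^\circ\|_\infty\le\|V\|_\infty$. It follows that $\|v(z^\circ)\|_\infty\le2\|V\|_\infty<1/16$, and by (ii), rounding $z^\circ$ to the grid gives $z^*$. The map $f\mapsto z^\circ$ does not depend on $v$, and each deployment requires one evaluation of $v$. Both claims now follow from (iii). \qed

\end{document}
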